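# A Short Proof of Computing Time Lower Bounds for Recurrent Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network of sigmoidal, linear, and product units can be run as a machine that evaluates a real function. Schmitt showed that with $k$ nodes and arbitrary weights it needs time $cl^{1/4}/k$ for the $l$th iterate of the logistic map. We give a short proof that uses only calculus and linear algebra, and that yields the stronger bound $l^{1/2}/(5k)$. It counts the inputs on which the network can produce one given value.

## 1 Introduction

Lower bounds for analog networks are hard to obtain when the weights are unrestricted, since a single product unit can compute a polynomial of any degree. Schmitt (2001, Theorem 3) nevertheless proved that a recurrent network of size $k$ needs time $cl^{1/4}/k$ to compute the $l$th iterate $f_l$ of the logistic map. He assembles copies of hypothetical fast networks into a three-stage architecture, shows with a coding lemma of Koiran and Sontag (1998) that it shatters a large set, and then invokes an upper bound on the Vapnik-Chervonenkis (VC) dimension (Schmitt, 2002). Most of the work lies in this last bound. It rests on the method of Karpinski and Macintyre (1997), and through it on the theorem of Khovanskii (1980) on Pfaffian equations.

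Counting roots is an older and more direct method (Borodin and Cook, 1976). Closest to the present work are Grigoriev (1982) and Risler (1985). They write an arithmetic program as a system of equations and deduce from Khovanskii's theorem that $s$ additions create at most $2^{O(s^2)}$ real roots. The same theorem bounds the zeros and Betti numbers arising from feedforward sigmoidal networks (Bianchini and Scarselli, 2014; Gharesifard, 2026). Oscillations of iterated maps also underlie the depth lower bounds of Telgarsky (2016) for piecewise polynomial units. For sigmoidal units, however, this route still leaves the difficulty inside Khovanskii's theorem. Its recent direct proof by Lotz and Natarajan (2026) takes several pages. It adds a variable at each stage, treats noncompact curves by a separate reduction, and quotes the theorems of Sard and Bézout.

We also count roots, but we prove the count. The key is to take the *logarithms* of the absolute node values as unknowns. All three types of unit then give equations that are affine in the unknowns $u_j$ and the exponentials $e^{\pm u_j}$, with the weights appearing only as coefficients. The solutions of such a system can be counted with one auxiliary function and one comparison of dimensions. No VC dimension, shattering construction, or Pfaffian theory is needed. Beyond elementary topology and linear algebra, we assume only the implicit and inverse function theorems, Rolle's theorem, and the fact that a nonzero analytic function on an interval has isolated zeros.

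## 2 Recurrent Networks and Exponential Equations

We use the model of Schmitt (2001), stated here for one input. A *general recurrent neural network* of *size* $k$ has computation nodes $y_1,\dots,y_k$ with fixed initial values, and an input node that holds $y_0(t)=x$ at all times. Node $i$ is a *linear*, *sigmoidal*, or *product unit* according as $y_i(t+1)$ equals

$$\sum_{j=0}^k w_{ij}y_j(t)-\theta_i,\qquad \sigma\Big(\sum_{j=0}^k w_{ij}y_j(t)-\theta_i\Big),\qquad\text{or}\qquad \prod_{j=0}^k y_j(t)^{w_{ij}}. \tag{1}$$

Here $\sigma(z)=1/(1+e^{-z})$, the weights $w_{ij}$ and thresholds $\theta_i$ are arbitrary reals, and factors with exponent $0$ are omitted. Node values must be real, but they may be negative or zero. The network *computes $f$ in time $t$* if, for every $x$, the value $f(x)$ appears at some node within $t$ steps. Both the node and the step may depend on $x$.

Our tool is a bound for systems of $n$ equations in $u=(u_1,\dots,u_n)\in\mathbb R^n$. A solution of $F_1=\dots=F_n=0$ is *regular* if the Jacobian determinant of $(F_1,\dots,F_n)$ is nonzero there.

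Let $H,F_2,\dots,F_n$ be analytic on $\mathbb R^n$, and let $C$ be the set of points where $F_2,\dots,F_n$ vanish and have linearly independent gradients. By the implicit function theorem, $C$ is an analytic curve (a one-dimensional manifold without boundary), and its tangent is the line orthogonal to these gradients. Hence, at a point of $C$, the Jacobian determinant of $(H,F_2,\dots,F_n)$ is nonzero exactly when the derivative of $H$ along $C$ is nonzero.

**Lemma 1.** *For all but countably many $a\in\mathbb R$, every point of $C$ with $H=a$ is a regular solution of $H-a=F_2=\dots=F_n=0$.*

*Proof.* Cover $C$ by countably many open analytic arcs. On each arc, $H$ is constant or its derivative has isolated zeros. So $H$ takes only countably many values at points where its derivative along $C$ vanishes. $\square$

An *exponential sum of degree at most $d$* is a real linear combination of the functions $e^{\alpha\cdot u}$ with $\alpha\in\{-d,\dots,d\}^n$. Degree bounds add when such sums are multiplied. More generally, a function *has degree at most $d$* if it is such a sum plus a linear form in $u$. Its partial derivatives are then exponential sums of degree at most $d$.

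Up to the constant, the next statement is a special case of Khovanskii's theorem. The idea of trading equations for Jacobians is his, and Bihan and Sottile (2007) carry it out without adding variables. We use a small level set, in the manner of Warren (1968), to deal with singular points and unbounded branches at once. The concluding dimension count is a variant of the elementary approach to Bézout's inequality in Wooley (1996).

**Proposition 2.** *If $F_1,\dots,F_n$ have degree at most $1$, then $F_1=\dots=F_n=0$ has at most $6^{n^2}$ regular solutions in $\mathbb R^n$.*

*Proof.* We first remove the linear forms. Consider any system with $m\ge1$ distinct regular solutions $p_1,\dots,p_m$, in which $F_i$ has degree at most $d_i\geq 1$. Put $S=d_1+\dots+d_n$. The Jacobian determinant $J$ is an exponential sum of degree at most $S$, so

$$H=J^2\cdot\Big(R-\sum_{j=1}^n\cosh u_j\Big)$$

is an exponential sum of degree at most $2S+1$. Take $R$ so large that $H(p_i)>0$ for all $i$, and choose $a$ outside the exceptional set of Lemma 1 with $0<a<\min_i H(p_i)$.

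On $\Gamma=\{F_2=\dots=F_n=0,\ H>0\}$ we have $J\ne0$. Thus $\Gamma$ is an open part of the curve $C$, and the derivative of $F_1$ along $\Gamma$ vanishes nowhere. By Rolle's theorem, no arc in $\Gamma$ joins two zeros of $F_1$. So the points $p_i$ lie in distinct connected components $\Gamma_i$ of $\Gamma$.

Each $\Gamma_i$ contains a point with $H=a$. Otherwise $H>a$ on $\Gamma_i$. Being closed in $\Gamma$, the component $\Gamma_i$ would then be a closed subset of $\{F_2=\dots=F_n=0,\ H\ge a\}$, which is compact because $H\ge a$ forces $\sum_j\cosh u_j<R$. So $F_1$ would attain a maximum on $\Gamma_i$, and its derivative along $\Gamma$ would vanish there.

By Lemma 1, replacing $F_1$ with the exponential sum $H-a$ therefore gives a system that again has at least $m$ regular solutions. Its degree bounds add up to $S-d_1+(2S+1)\le3S$. We start from the given system, where $S=n$, and treat each of the $n$ equations in this way. The result is a system $E_1=\dots=E_n=0$ of exponential sums that has at least $m$ regular solutions and $S\le 3^nn$.

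It remains to show that $m\le(2S)^n$. Choose $\lambda=\sum_j\gamma_je^{u_j}$ taking distinct values at $m$ regular solutions of this system. For every $D\ge 1$, the $mD^n$ functions

$$\lambda^jE_1^{\beta_1}\cdots E_n^{\beta_n}\qquad(0\le j<m,\quad 0\le\beta_i<D) \tag{2}$$

are linearly independent. Indeed, suppose that $\sum_{j<m}Q_j(E_1,\dots,E_n)\lambda^j$ vanishes identically, where the $Q_j$ are polynomials. By the inverse function theorem, for every $\xi\in\mathbb R^n$ near $0$ the system $(E_1,\dots,E_n)=\xi$ has $m$ solutions with distinct values of $\lambda$. The polynomial $\sum_{j<m}Q_j(\xi)T^j$ then has $m$ roots and must be zero. So every $Q_j$ vanishes near $0$, and hence is the zero polynomial.

The functions (2) are exponential sums of degree at most $SD+m$, whence

$$mD^n\le(2SD+2m+1)^n.$$

Dividing by $D^n$ and letting $D\to\infty$ gives $m\le(2S)^n\le(2n3^n)^n\le6^{n^2}$. $\square$

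## 3 Lower Bound on Computing Time

Let $\phi(x)=4x(1-x)$ be the logistic map, and let $f_l$, for $l\ge1$, be its $l$th iterate. We need just one property of these functions.

**Lemma 3.** *For every $a\in(0,1)$ there are $2^l$ points $x\in(0,1)$ with $f_l(x)=a$.*

*Proof.* Under $\phi$, each $a\in(0,1)$ has the two preimages $(1\pm\sqrt{1-a})/2$, both in $(0,1)$. The claim follows by induction. $\square$

Since $l^{1/2}\ge l^{1/4}$, the following result contains Theorem 3 of Schmitt (2001), with $c=1/5$.

**Theorem 4.** *If a general recurrent neural network of size $k$ computes $f_l$ in time $t$, then $t\ge l^{1/2}/(5k)$.*

*Proof.* The plan is to describe the computations by at most $3^{kt}$ systems of equations, and to compare Proposition 2 with Lemma 3.

We have $t\ge1$, as $f_l$ takes infinitely many values. Unfold the network as in Koiran and Sontag (1998): put $z_0=x$ and $s=kt$, and list the node values at times $1,\dots,t$ chronologically as $z_1,\dots,z_s$. By (1), each $z_i$ with $i\geq 1$ is given by one of the expressions

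$$b_i+\sum_{j<i}c_{ij}z_j,\qquad \sigma\Big(b_i+\sum_{j<i}c_{ij}z_j\Big),\qquad b_i\prod_{j<i}z_j^{c_{ij}}.$$

The constants $b_i,c_{ij}$ do not depend on $x$, and the initial values have been absorbed into the $b_i$.

Consider an input $x\in(0,1)$ for which $f_l(x)$ is positive and is not one of the $k$ initial values. Let $r\ge1$ be the first index with $z_r=f_l(x)$. The *pattern* of $x$ is the sequence $(\varepsilon_0,\dots,\varepsilon_r)$ of signs $\varepsilon_i=\operatorname{sgn}z_i\in\{-1,0,1\}$. Since $\varepsilon_0=\varepsilon_r=1$, at most $\sum_{r=1}^s3^{r-1}<3^s$ patterns occur.

Fix a pattern that occurs, and discard the indices $i$ with $\varepsilon_i=0$. Such values contribute nothing to a sum, and they cannot appear with a nonzero exponent in a nonzero product. For the remaining indices $i\le r$ write $z_i=\varepsilon_ie^{u_i}$, and for each sigmoidal unit among them let $v_i$ be the argument of $\sigma$. Every computation with this pattern satisfies the following equations, where $i\geq1$ and $j$ range over the remaining indices:

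$$
\begin{aligned}
&\text{linear unit:} && \varepsilon_ie^{u_i}=b_i+\sum_{j<i}c_{ij}\varepsilon_je^{u_j},\\
&\text{sigmoidal unit:} && v_i=b_i+\sum_{j<i}c_{ij}\varepsilon_je^{u_j},\qquad e^{-u_i}=1+e^{-v_i},\\
&\text{product unit:} && u_i=\ln|b_i|+\sum_{j<i}c_{ij}u_j.
\end{aligned}\tag{3}
$$

In the last line $b_i\neq0$ because $\varepsilon_i\ne0$.

Regard (3) as a system of $n-1$ equations of degree at most $1$ in the $n\le2s+1$ unknowns $u_i,v_i$. Order the unknowns by index, with $v_i$ before $u_i$. The Jacobian matrix with respect to the unknowns other than $u_0$ is then triangular, with diagonal entries $\varepsilon_ie^{u_i}$, $1$, or $-e^{-u_i}$. So the $n-1$ gradients are independent everywhere. Now add the equation

$$e^{u_r}=a. \tag{4}$$

By Lemma 1, for all but countably many $a$, every solution of (3) and (4) is regular. By Proposition 2, there are then at most $6^{(2s+1)^2}$ solutions.

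Choose $a\in(0,1)$ that is not an initial value and is not exceptional for any pattern. Each of the $2^l$ inputs $x$ from Lemma 3 yields a solution of the system belonging to its pattern. Different inputs yield different solutions, since $u_0=\ln x$. Therefore

$$2^l\le3^s\cdot6^{(2s+1)^2}\le(3\cdot6^9)^{s^2}\le2^{25s^2},$$

and so $kt=s\ge l^{1/2}/5$. $\square$

Keeping the size fixed, we obtain a strengthening of Corollary 4 of Schmitt (2001).

**Corollary 5.** *General recurrent neural networks of fixed size need time $\Omega(l^{1/2})$ to compute $f_l$, even if their weights and initial values may depend on $l$.*

## 4 Conclusions and Perspectives

The lower bound on computing time follows from counting the preimages of a single value, and the count requires only elementary means. A fixed network computes $f_l$ in time $2l+1$ (Schmitt, 2001, Lemma 2), so the gap between the bounds is now quadratic instead of quartic. The remaining loss comes from the tripling of degrees in Proposition 2. A bound of $2^{O(n\log n)}$ there would raise Corollary 5 to $\Omega(l/\log l)$.

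The use of Rolle's theorem ties the proof to real node values, which Schmitt also assumes. Contrary to a side remark in his Section 2, this assumption cannot be dropped from the theorem. If complex values are allowed, then $\zeta=\sqrt{1-x}+\sqrt{-x}$ satisfies $\zeta^2+\zeta^{-2}=2-4x$, and induction gives

$$f_l(x)=\tfrac14\big(2-\zeta^{2^{l+1}}-\zeta^{-2^{l+1}}\big).$$

For every $l$, eight linear and product units evaluate this expression in five steps. The exact order of the computing time over the reals is not determined by our argument.
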